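\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[square,comma,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Adv}{Adv}

\title{Quantum space lower bounds for linear prediction\\ in the multi-pass streaming model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dagan, Kur and Shamir proved that one-pass algorithms for approximate null
vectors, linear separation and linear regression in $\R^d$ need $\Omega(d^2)$
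bits of memory. Their argument counts subspaces. It fails for a quantum memory,
where $d$ qubits suffice to give distant subspaces nearly orthogonal states. We
prove that the quadratic barrier persists for quantum memory and any constant
number of passes, and we determine how many passes are needed to avoid it. With
$o(d^2)$ qubits, the best error for the Gaussian null vector problem in $p$
passes is $\Theta(1/p^2)$, and solving a linear system of condition number
$\kappa$ to accuracy $\varepsilon$ takes $\Theta(\kappa\log(1/\varepsilon))$
passes. Classical Krylov methods attain both rates. The bounds extend to
polynomially many passes, and to communication with unlimited entanglement. In
place of counting subspaces, the proof counts irreducible representations of
the rotation group.
\end{abstract}

\section{Introduction}

There are two standard ways to fit a linear predictor to $\Theta(d)$ examples in
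$\R^d$. One can store the examples, which takes about $d^2$ bits, or run an
iterative method, which stores a few vectors and reads the data many times.
\citet{DKS} showed that the advantages of the two cannot be combined: an
algorithm that reads the data once needs $\Omega(d^2)$ bits. Their proof is a
packing argument. There are $\exp(\Omega(d^2))$ subspaces of dimension $d/2$
that are pairwise far apart, and halfway through the stream the algorithm
cannot afford to map many of them to the same memory state.

This explanation stops working when the memory is quantum. A subspace with
orthonormal basis $v_1,\dots,v_k$ defines the unit vector
$v_1\wedge\dots\wedge v_k$ in the exterior algebra of $\R^d$, which is a state of
only $d$ qubits. The overlap of two such states is the product of the cosines
of the principal angles, so the whole packing fits into $d$ qubits with
pairwise overlaps $e^{-\Omega(d)}$. There are further reasons to expect a
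quantum saving. Quantum messages can be exponentially shorter than classical
ones for problems about subspaces \citep{KR}, and for search problems with many
valid answers \citep{BJK}. Finding an approximate null vector is a problem of
both kinds.

We show that the barrier survives nevertheless. Fix any number of passes $p$.
Each of the following tasks requires $\Omega(d^2)$ \emph{qubits} of memory.
\begin{itemize}
\item \textbf{Approximate Null Vectors:} For $d-1$ independent standard Gaussian
vectors $g_i\in\R^d$, output a unit vector $\hat w$ with
$\frac1d\sum_i(\hat w^\top g_i)^2\le c/p^2$.
\item \textbf{Linear Separators:} For $O(d)$ labeled points with margin
$\gamma=\Theta(1/(p\sqrt d))$, output a hyperplane that errs on less than a $1/32$
fraction of them.
\item \textbf{Linear Regression:} For a system $Aw=b$ of $d$ equations with
condition number at most $\kappa$, output $\hat w$ with
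$\|A\hat w-b\|\le\frac15\big(\frac{\kappa-1}{\kappa+1}\big)^{4p}\|b\|$.
\end{itemize}
The hidden constants decay only polynomially in $p$ and $\kappa$. For memory
$d^{2-\Omega(1)}$, the results therefore cover $d^{\Omega(1)}$ passes. They put no
limit on running time, and they hold even if the algorithm only has to succeed
with exponentially small probability. Classical algorithms match them:
\begin{itemize}
\item For null vectors, a Krylov method reaches error $O(1/p^2)$ in $p$ passes
while storing $O(d)$ numbers.
\item For separators, $\widetilde O(\gamma^{-4})$ bits and one pass suffice
\citep{DKS}. We show that $\Omega(\gamma^{-4})$ qubits are needed for any
constant number of passes.
\item For regression, Chebyshev iteration reaches relative residual
$2\big(\frac{\kappa-1}{\kappa+1}\big)^{p}$ in $p$ passes while storing $O(d)$
numbers. Subquadratic quantum memory can improve this rate of convergence by
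a factor of at most four.
\end{itemize}

All three results come from one communication problem. Two players hold
alternate factors of a product of random rotations, and they must find
\emph{some} vector together with its image under the product. We find the exact
number of factors at which this becomes hard for a given number of rounds. The
threshold $d^2$ now has a different source. Polynomials of degree $o(d^2)$ on
$\SO(d)$ involve only $e^{o(d)}$ irreducible representations, and a factor
$e^{o(d)}$ is negligible compared with the cost of guessing a direction in $\R^d$.

Our results concern algorithms that output a classical vector and see the
examples in the same order on every pass. For null vectors the examples are
i.i.d.; for the other two problems we choose the order. We do not expect the
powers of $p$ in the memory bounds to be optimal.

\subsection*{Prior Work}

The closest work is \citet{DKS}, whose bounds are for one pass and classical
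memory. We take from it the three problems, the passage from Gaussian vectors
to their span, and the way a subspace is turned into a classification
dataset. Other classical memory lower bounds over the reals treat regression
from fresh samples \citep{SSV,OAI} and convex optimization with a gradient
oracle \citep{MSSV}. Optimality of Krylov methods is known for classical
matrix-vector queries \citep{BHSW,DEM}, and for distributed algorithms whose
iterates obey a span condition \citep{AS}. Our regression instance splits a
chain of equations between two players, as the latter paper does.
\citet{GKNS} prove quantum query lower bounds for smooth convex optimization.
A streaming algorithm is bound by none of these access restrictions, since it
sees each example in full.

Quantum memory gives exponential savings for several streaming problems
\citep{GKKRW,KPV}, including learning tasks in which the machine need not write
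down the predictor \citep{Zhao}. Similarly, \citet{MS} prepare a quantum state
proportional to the solution of a well-conditioned distributed system with
polylogarithmic communication. Quadratic quantum communication lower bounds are
known for exact linear algebra over finite fields \citep{LSWW,SS}. They do not
apply to approximate solutions over $\R$, where nearly linear communication
suffices once there are enough rounds. For learning parities, \citet{LRZ} prove
a lower bound that is quadratic in the classical memory but linear in the
quantum memory. Random access code bounds \citep{Nayak} handle one-pass
problems whose answer is essentially unique, which the null vector problem is
not.

Several ideas in the proof come from elsewhere. The communication problem is a
linear relative of pointer chasing \citep{NW,KNTZ}. Using an operator
inequality to make a player independent of a pointer follows \citet{JRS}.
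Controlling a quantum memory through high moments of a success operator follows
work on quantum advice \citep{CGLQ,Liu}. Purified inputs and their
decomposition into representations appear in query complexity
\citep{Zhandry,Rosmanis}. Our description of two random subspaces is a block
version of the matrix models of \citet{KN}.

\paragraph{Paper organization.} We define the models in Section~\ref{sec:prel}.
Section~\ref{sec:main} states the results and gives the two short reductions,
and Section~\ref{sec:summary} outlines the remaining arguments. Standard tools
are collected in Appendix~\ref{app:aux}, and the proofs are completed in
Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prel}

\paragraph{Notations.} The letters $c,c_1,C$ denote positive absolute constants.
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\Proj_V$ for the
orthogonal projection onto $V$. The \emph{condition number} of a square matrix is
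the ratio of its largest and smallest singular values. An \emph{$n$-frame} is a
matrix with $n$ orthonormal columns, and a \emph{reflection} is a symmetric
orthogonal map. We write $\sigma\preceq\tau$ if $\tau-\sigma$ is positive
semidefinite (psd). Quantum registers are finite dimensional, and all
dependence on inputs is assumed measurable.

\paragraph{Multi-pass quantum algorithms.} The samples are classical, and only
what is kept between samples counts as memory.

\begin{definition}
A \emph{$p$-pass quantum algorithm with memory $s$} keeps a register of $s$
qubits. The stream $z_1,\dots,z_m$ is presented $p$ times. At each step the
algorithm applies a quantum channel to the register, which may depend
arbitrarily on the current sample, the step number and a random string. At the
end it measures the register and outputs a vector. The random string is not
charged to the memory.
\end{definition}

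Randomized classical algorithms with $s$ bits are a special case.

\paragraph{Quantum communication protocols.}

\begin{definition}
In a \emph{$p$-round protocol with message length $s$}, Alice and Bob receive
classical inputs and exchange $2p-1$ alternating messages of at most $s$ qubits
each. Alice sends the first and the last, and Bob gives the output. The players
have private workspaces of any size, and they share an arbitrary entangled
state and a random string, both independent of the inputs.
\end{definition}

If Alice holds a prefix of the stream and Bob holds the rest, they can run a
$p$-pass algorithm by sending its register back and forth. This is a $p$-round
protocol with message length $s$. All our lower bounds are proved for protocols.

\paragraph{Linear separators and margin.} A unit vector $w$ classifies a labeled
point $(x,y)\in\Sp^{d-1}\times\{\pm1\}$ correctly if $y\,w^\top x>0$. A dataset has
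\emph{margin} at least $\gamma$ if some unit vector $w$ has $y\,w^\top x\ge\gamma$
on all of its points.

\section{Main Results}\label{sec:main}

\subsection{The approximate null vector problem (ANV)}

\begin{theorem}\label{thm:anv}
Let $g_1,\dots,g_{d-1}$ be independent $\mathcal N(0,I_d)$ vectors. Let $\A$ be a
$p$-pass quantum algorithm with memory $s$ that outputs a unit vector $\hat w$.
If $s+d\le c\,d^2/p^8$, then
\[
\Pr\Big[\frac1d\sum_{i=1}^{d-1}(\hat w^\top g_i)^2\le\frac{c}{p^2}\Big]\le e^{-cd/p^2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:anv}. The classical case with $p=1$ is
Theorem~1 of \citet{DKS}.

The order $1/p^2$ is optimal. In $p$ passes a classical algorithm can apply any
polynomial of degree $p$ in $\frac1d\sum_ig_ig_i^\top$ to a fixed vector. For fixed
$p$ and $d\to\infty$, the error of the best polynomial tends to the smallest zero
of the orthogonal polynomial of degree $p+1$ for the Marchenko--Pastur law,
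which is $4\sin^2\frac{\pi}{4p+6}$.

Theorem~\ref{thm:anv}, and the results of the next two subsections, follow from
the next theorem. For the rest of the paper,
\[
L=4p-1,\qquad \Gamma_j=U_jU_{j-1}\cdots U_1,\qquad \Gamma_0=I .
\]

\begin{theorem}\label{thm:chain}
For every $\delta\in(0,1)$ there is $c_\delta>0$ such that the following holds. Let
$U_1,\dots,U_L$ be independent and uniform in $\SO(n)$. Alice receives those with
odd index and Bob those with even index. Consider a $p$-round protocol with
message length $s$ that outputs $u,v\in\Sp^{n-1}$. If
$s+n\le c_\delta\,n^2/(p^3\log 2p)$, then
\[
\Pr\big[\,v^\top\Gamma_Lu\ge\delta\,\big]\le e^{-c_\delta n}.
\]
\end{theorem}

The proof is in Appendices~\ref{app:chain} and~\ref{app:ra}. The value of $L$ is
sharp. With one rotation fewer, Alice can pick a vector and send it with its
image under $U_{2p-1}$. The players then extend this path by one rotation on each
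side per message, using $O(n\log n)$ classical bits each time.

We apply the theorem with $\delta=1/2$. Note that if $x\ne0$ and
$\|x'-x\|\le\|x\|/2$, then the cosine of the angle between $x$ and $x'$ exceeds $1/2$.

\subsection{Linear separators (LSP)}

\begin{theorem}\label{thm:lsp}
Suppose $s+d\le c\,d^2/p^6$. There is a distribution over datasets of $O(d)$ points
in $\Sp^{d-1}$, each dataset having margin at least $c/(p\sqrt d)$, with the
following property. A $p$-pass quantum algorithm with memory $s$ finds a
hyperplane that errs on less than a $1/32$ fraction of the points with
probability at most $e^{-cd/p}$.
\end{theorem}

In terms of the margin $\gamma$, the memory must be $\Omega(\gamma^{-4}/p^{10})$
for all $p\le c\gamma^{-1/4}$.

\begin{proof}
Leaving some coordinates unused, we may assume $d=4pn+1$. Write
$w=(w_0,\dots,w_L,z)$ with $w_j\in\R^n$ and $z\in\R$. Fix $u\in\Sp^{n-1}$ and define
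\[
\Delta_0(w)=w_0-\frac{z\,u}{\sqrt{4p}},\qquad \Delta_j(w)=w_j-U_jw_{j-1}\quad(1\le j\le L).
\]
Let $V$ and $W$ be the row spaces of the maps $(\Delta_j)_{j\text{ odd}}$ and
$(\Delta_j)_{j\text{ even}}$. Alice knows $V$ and Bob knows $W$. In each of the two
maps the blocks act on disjoint coordinates, so both have norm at most $\sqrt2$.
The unit vector $w^*$ with $w^*_j=\Gamma_ju/\sqrt{8p}$ and last coordinate
$1/\sqrt2$ is orthogonal to $V$ and $W$.

For $x$ uniform on the unit sphere of $V$ and any $w$, the Paley--Zygmund
inequality gives $|w^\top x|\ge\|\Proj_Vw\|/(2\sqrt d)$ with probability at least
$3/16$. Slabs have VC dimension $O(d)$. By uniform convergence, Alice can choose
$m=O(d)$ unit vectors in $V$ such that, for every $w$, at least $m/8$ of them
satisfy this inequality. Bob does the same in $W$. Put $\eta=1/(80p)$ and
$\xi=\eta/(2\sqrt d)$. Each chosen $x$ contributes the examples $(x+\xi e_d,1)$ and
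$(x-\xi e_d,-1)$, scaled to unit length, and Alice's examples come first. On
these $4m$ points, $w^*$ has margin at least $\xi/2$.

If $\hat w$ classifies both examples made from $x$ correctly, then
$|\hat w^\top x|<\xi$. So if $\hat w$ makes fewer than $m/8$ errors, its projections
onto $V$ and $W$ have norm at most $\eta$, and $\sum_j\|\Delta_j(\hat w)\|^2\le4\eta^2$.
By the Cauchy--Schwarz inequality,
\[
\Big\|\hat w_j-\frac{\hat z\,\Gamma_ju}{\sqrt{4p}}\Big\|
\le\sum_{i\le j}\|\Delta_i(\hat w)\|\le2\eta\sqrt{4p}=\frac{0.1}{\sqrt{4p}}
\qquad(0\le j\le L).
\]
Hence $\|\hat w-\sqrt2\,\hat z\,w^*\|\le0.1$, which forces $|\hat z|\ge0.6$. Bob
outputs $u$ and the unit vector $v$ in the direction of $\hat z\hat w_L$. Then
$v^\top\Gamma_Lu\ge1/2$, and Theorem~\ref{thm:chain} applies with $n=\Theta(d/p)$.
\end{proof}

\subsection{Linear regression (LR)}

Here the stream consists of the equations of a $d\times d$ system $Aw=b$.

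\begin{theorem}\label{thm:lr}
Let $\kappa>1$ and $\theta=\frac{\kappa-1}{\kappa+1}$, and suppose
$s+d\le c\,d^2/(p+\kappa)^6$. There is a distribution over systems of condition
number at most $\kappa$ such that the output of every $p$-pass quantum algorithm
with memory $s$ satisfies
\[
\Pr\Big[\|A\hat w-b\|\le\tfrac15\,\theta^{4p}\|b\|\Big]\le e^{-cd/(p+\kappa)}.
\]
\end{theorem}

Since $\log(1/\theta)\le2/(\kappa-1)$, for fixed $\kappa$ and $\varepsilon$ an algorithm
with $o(d^2)$ qubits needs more than $\frac{\kappa-1}{8}\log\frac1{5\varepsilon}$
passes to reach relative residual $\varepsilon$.

\begin{proof}
Let $M=\lceil1/(1-\theta)\rceil$, so that $M\le2/(1-\theta)=\kappa+1$, and let
$n=\lfloor d/(M+L)\rfloor$. Fix $u\in\Sp^{n-1}$. The unknowns are
$w_{1-M},\dots,w_L\in\R^n$ and the equations are
\[
w_j-\theta\,U_jw_{j-1}=b_j\qquad(1-M\le j\le L),
\]
where $w_{-M}=0$. For $j\le0$ we take $U_j=I$ and $b_j=u/\sqrt M$, and for $j>0$ we
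take $b_j=0$. Each leftover coordinate gets an equation setting it to zero.
Alice streams the equations with odd positive $j$, and Bob streams the others.
Up to the order of the rows, $A$ is the identity minus $\theta$ times a contraction.
Its condition number is therefore at most $(1+\theta)/(1-\theta)=\kappa$. Also $\|b\|=1$.

The last block of the solution is
\[
w_L^*=\frac{\theta^L(1-\theta^M)}{(1-\theta)\sqrt M}\;\Gamma_Lu,
\qquad\text{so}\qquad \|w^*_L\|\ge\frac{0.4\,\theta^L}{\sqrt{1-\theta}},
\]
using $\theta^M\le1/e$. If $r_j$ are the blocks of the residual $A\hat w-b$, then
\[
\|\hat w_L-w_L^*\|\le\sum_j\theta^{L-j}\|r_j\|\le\frac{\|A\hat w-b\|}{\sqrt{1-\theta^2}} .
\]
On the event in the theorem this is at most $\|w^*_L\|/2$. Bob outputs $u$ and
$v=\hat w_L/\|\hat w_L\|$, and Theorem~\ref{thm:chain} gives the bound.
\end{proof}

\begin{remark}
\citet{DKS} suggested that a small condition number might permit efficient
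one-pass algorithms. Theorem~\ref{thm:lr} limits this possibility for arbitrary
orders: every fixed $\kappa>1$ has a constant accuracy that needs quadratic memory.
\end{remark}

\section{Proof summary}\label{sec:summary}

\paragraph{Proof sketch of Theorem~\ref{thm:chain}.} The players may choose their
own path, so there is no given pointer to chase. We introduce one for the
analysis. Draw a random unit vector at the middle of the chain and carry it
through the rotations \emph{in both directions}. The players never see it. If they
have found a path, the random vector lands in a cap of measure $\mu$ around that
path with probability $\mu$. When this happens, the output locates both endpoints,
inside a set of measure about $\mu^2$. A successful protocol thus guesses the pair
of endpoints $e^{\Omega(n)}$ times better than chance.

We call the ratio to chance the \emph{advantage}. After message $j$, consider the
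advantage of its receiver in guessing the pair of pointers at distance $j$ from
the middle. We show that it grows by a factor of at most $e^{o(n/p)}$ per message.
An advantage of $a$ means that the player's state is dominated by one operator
of trace $a$, whatever the pointer is. At the price of a factor $a$, we may then
assume that the player speaks without knowing the pointer. What remains is a
random access statement (Lemma~\ref{lem:ra}):
\begin{center}
\emph{Given $o(n^2)$ qubits about a random rotation $U$, and a random vector $x$,\\
the advantage in guessing a slightly noisy copy of $Ux$ is $e^{o(n)}$.}
\end{center}
The expected advantage is the expectation of a matrix-valued polynomial $N(U)$.
To account for the memory we bound a high moment $\E N^k$. This involves only
$e^{o(n)}$ irreducible representations of $\SO(n)$, each of which splits into
$e^{o(n)}$ pieces under the stabilizer of $x$. A piece that fills a fraction $f$ of
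its representation can give advantage $1/f$, but a random $x$ gives it weight $f$.
So each piece contributes at most one.

\paragraph{Reducing Theorem~\ref{thm:anv} from Theorem~\ref{thm:chain}.} An
approximate null vector is almost fixed by two reflections, one for the span of
each player's vectors. Applying these reflections alternately to a random
$n$-dimensional subspace produces a chain of nearly orthogonal subspaces. The
joint law of the reflections does not change when the links of this chain are
twisted by arbitrary rotations. The players can therefore plant $U_1,\dots,U_L$ in
an exactly Gaussian instance, and the components of $\hat w$ along the chain
form an approximate path.

\appendix

\section{Auxiliary Mathematical results}\label{app:aux}

\subsection{Quantum states}

\begin{definition}
Let $(\sigma_y)$ be a continuous family of psd operators, indexed by a compact metric
space. Its \emph{advantage} is
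\[
\Adv_y(\sigma_y)=\min\{\tr\tau:\ \tau\succeq\sigma_y\text{ for all }y\}.
\]
\end{definition}

A family of states has advantage at least one. Applying the same positive,
trace non-increasing linear map to every $\sigma_y$ cannot increase the advantage,
since the map can be applied to $\tau$ as well. By semidefinite duality \citep{KRS},
\begin{equation}\label{eq:dual}
\Adv_y(\sigma_y)=\sup\Big\{\sum_i\tr(M_i\sigma_{y_i}):\ M_i\succeq0,\ \sum_iM_i=I\Big\},
\end{equation}
where the supremum is over finite lists of pairs $(M_i,y_i)$. The cited result is
for finite families, and the compact case follows by taking finer and finer nets.

\begin{lemma}\label{lem:filter}
Let $\psi\in S\otimes R$ and $\chi\in S\otimes R'$ be vectors whose reduced
operators on $S$ satisfy $\psi_S\preceq t\,\chi_S$. Then $\psi=(I\otimes J)\chi$ for some
$J\colon R'\to R$ with $\|J\|^2\le t$.
\end{lemma}
\begin{proof}
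View the vectors as matrices $\Psi,X$ with rows indexed by a basis of $S$. Then
$\Psi\Psi^*\preceq tXX^*$. With $X^+$ the pseudoinverse, $\Psi=X(X^+\Psi)$ and
$\|X^+\Psi\|^2\le t$. Take $J=(X^+\Psi)^\top$.
\end{proof}

\begin{lemma}\label{lem:both}
If $0\preceq\rho_x\preceq A$ and $\rho_x\preceq B$ for all $x$, there is $\tau$ with
$\tau\preceq2A$, $\tau\preceq2B$, and $\rho_x\preceq\tau$ for all $x$.
\end{lemma}
\begin{proof}
For invertible $A,B$ take $\tau=2(A^{-1}+B^{-1})^{-1}$, and note that $\rho\preceq A$ is
equivalent to $\rho^{1/2}A^{-1}\rho^{1/2}\preceq I$. In general, add $\epsilon I$ to $A$
and $B$ and take a limit point as $\epsilon\to0$.
\end{proof}

\begin{lemma}\label{lem:crude}
Suppose that one player in a protocol has a classical input $O$ and has sent at
most $T$ qubits so far, and that the initial state and the other player's
operations do not depend on $O$. Let $\sigma_O$ be the state of the other player.
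Then there is $\omega$ with $\tr\omega\le4^T$ and $\sigma_O\preceq\omega$ for all $O$.
\end{lemma}
\begin{proof}
Initially $\sigma_O$ does not depend on $O$. When the other player applies a channel
or sends a message, apply the same map to $\omega$. Local operations of the holder
of $O$ do not change $\sigma_O$. When a register $M$ of $t$ qubits arrives, use
$\sigma_{RM}\preceq2^t\sigma_R\otimes I_M$, which multiplies $\tr\omega$ by $4^t$. This
inequality holds because the average of $\sigma_{RM}$ over conjugation by the $4^t$
Pauli operators on $M$ is $2^{-t}\sigma_R\otimes I_M$.
\end{proof}

\subsection{Representations of the rotation group}

Let $\mathcal W_\ell$ be the representation of $\SO(n)$ on complex polynomials of degree
at most $\ell$ on $\R^n$.

\begin{lemma}\label{lem:count}
Let $n\ge8$ and $1\le k\le n/4$, and put $P=\big(e^2(\ell+k)/k\big)^k$. Then
$\mathcal W_\ell^{\otimes k}$ contains at most $P$ inequivalent irreducible
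representations. Each is a direct sum of at most $P$ irreducible representations
of $\SO(n-1)$.
\end{lemma}
\begin{proof}
We use two classical facts. First, an irreducible representation that occurs in
the polynomials of degree at most $k\ell$ in $k$ vectors has highest weight
$(\lambda_1,\dots,\lambda_k,0,\dots,0)$, where $\lambda_1\ge\dots\ge\lambda_k\ge0$ are
integers with sum at most $k\ell$ \citep{KV}. Second, its restriction to $\SO(n-1)$
is multiplicity free, and the highest weights $\nu$ that occur satisfy
$\lambda_1\ge\nu_1\ge\lambda_2\ge\dots\ge\lambda_k\ge\nu_k\ge0$ and have no other nonzero
entries \citep[Section~8.1]{GW}.

Both counts are thus at most the number of partitions with at most $k$ parts and
size at most $k\ell$. Adding $k-i$ to the $i$th part and permuting turns each such
partition into $k!$ different tuples of nonnegative integers, with sum at most
$k\ell+\binom k2$. Different partitions give different tuples, and there are at
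most $(k\ell+k^2)^k/k!$ tuples. Now use $k!\ge(k/e)^k$.
\end{proof}

A \emph{design of degree $D$} is a finitely supported distribution on $\SO(n)$ under
which every polynomial of degree at most $D$ in the matrix entries has the same
mean as under the uniform distribution. Designs of every degree exist by
Carath\'eodory's theorem. Translates and transposes of designs are designs.

\subsection{The sphere and random matrices}

Let $\mu(t)$ be the uniform measure of the cap $\{x\in\Sp^{n-1}:x_1\ge t\}$. For
fixed $t\in(0,1)$,
\begin{equation}\label{eq:cap}
\mu(t)=(1-t^2)^{n/2}\,e^{O(\log n)}.
\end{equation}

\begin{lemma}\label{lem:conc}
\begin{enumerate}
\item[(a)] Let $G$ be a standard Gaussian matrix with $d$ columns, at most $d/2$ rows,
and row space $V$. With probability at least $1-2e^{-cd}$, every $w$ has
$\|Gw\|\ge\frac{\sqrt d}5\|\Proj_Vw\|$.
\item[(b)] Let $Q$ be a uniform $n$-frame in $\R^N$ and let $z$ be fixed. With probability at
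least $1-2e^{-cn}$, $\|Q^\top z\|$ is between $0.9$ and $1.1$ times $\sqrt{n/N}\|z\|$.
\item[(c)] Let $R$ be uniform among the reflections of $\R^N$ with a given trace of
absolute value at most $n$, and let $Q$ be a fixed $n$-frame. With probability at
least $1-e^{-n}$, $\|Q^\top RQ\|\le C\sqrt{n/N}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a) and (b) see \citet{Ver}. For (c), fix a unit vector $x$. Then $x^\top Rx$ is
distributed as a $2$-Lipschitz function of a uniform point of $\Sp^{N-1}$, with mean
$\tr R/N$. Apply concentration on the sphere and a union bound over a $1/4$-net, of
size at most $9^n$, of the unit sphere in the range of $Q$.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Approximate null vector problem (Theorem~\ref{thm:anv})}\label{app:anv}

Let $n=\lfloor c_1d/p^2\rfloor$ for a small constant $c_1$. The constant $c$ in the
theorem is chosen afterwards, so we may assume that $n/p^6$ is large. Let $V$ be the
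span of the first $\lfloor d/2\rfloor$ Gaussian vectors and $W$ the span of the
rest. These are independent uniform subspaces. Put $R_j=I-2\Proj_V$ for odd $j$ and
$R_j=I-2\Proj_W$ for even $j$. Given $V$ and $W$, draw a uniform $n$-frame $Q_0$ in
$W^\perp$, and for $j=1,\dots,L$ define
\[
B_j=Q_{j-1}^\top R_jQ_{j-1},\qquad S_j=(I-B_j^2)^{1/2},\qquad
Q_j=(R_jQ_{j-1}-Q_{j-1}B_j)S_j^{-1}.
\]
Since $R_j$ is a reflection, $Q_j$ is a frame orthogonal to $Q_{j-1}$, and
\begin{equation}\label{eq:block}
R_j\,[\,Q_{j-1}\ \ Q_j\,]=[\,Q_{j-1}\ \ Q_j\,]\;\Theta(B_j),\qquad
\Theta(B_j)=\begin{pmatrix}B_j&S_j\\S_j&-B_j\end{pmatrix}.
\end{equation}
Let $E_j$ be the orthogonal complement of the ranges of $Q_0,\dots,Q_{j-2}$, with $E_1=\R^d$.

\begin{lemma}\label{lem:model}
These objects are almost surely well defined, and $[Q_0\cdots Q_L]$ is a uniform frame.
The $B_j$ are independent of it and of each other, and their laws are invariant under
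orthogonal conjugation. Given all of these, $R_L|_{E_{L+2}}$ and $R_{L+1}|_{E_{L+1}}$
are independent uniform reflections with deterministic traces. With probability at
least $1-Le^{-n}$, every $B_j$ has norm at most $1/(100L)$.
\end{lemma}
\begin{proof}
We show by induction that, given $Q_0,\dots,Q_{j-1}$ and $B_1,\dots,B_{j-1}$, the maps
$R_j|_{E_j}$ and $R_{j+1}|_{E_{j+1}}$ are independent uniform reflections, with
deterministic traces of absolute value at most $n$. This holds for $j=1$, because
$\tr R_1\in\{0,1\}$, $\tr R_2\in\{1,2\}$, and $R_2$ fixes $Q_0$.

Assume it for $j$. We have $\dim E_j\ge d/2$, so both eigenspaces of $R_j|_{E_j}$ have
codimension at least $n$ in $E_j$. Almost surely they meet the range of $Q_{j-1}$
trivially, and then $S_j$ is invertible. The conditional law of $B_j$ depends only
on the dimension and the trace, and it is invariant under conjugation.
Conjugating $R_j|_{E_j}$ by an orthogonal map of $E_{j+1}$ preserves its law, fixes
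$B_j$ and rotates $Q_j$. Hence $Q_j$ is a uniform frame in $E_{j+1}$, independent of
$B_j$. By the same invariance, given $B_j$ and $Q_j$, the restriction of $R_j=R_{j+2}$
to $E_{j+2}$ is uniform. Its trace is unchanged because $\tr\Theta(B_j)=0$. This step
reveals nothing about $R_{j+1}|_{E_{j+1}}$, which completes the induction. The norm
bound follows from Lemma~\ref{lem:conc}(c) when $c_1$ is small.
\end{proof}

The data in Lemma~\ref{lem:model} determine $V$ and $W$. Indeed, $R_1$ consists of the
blocks \eqref{eq:block} with odd $j$ and its restriction to $E_{L+2}$. Likewise $R_2$
consists of the identity on $Q_0$, the blocks with even $j$, and its restriction to $E_{L+1}$.

\begin{proof}[Proof of Theorem~\ref{thm:anv}]
We turn $\A$ into a protocol for the problem of Theorem~\ref{thm:chain}. Using
shared randomness, the players draw frames $\tilde Q_j$, matrices $\tilde B_j$ and the
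two remaining reflections from the law in Lemma~\ref{lem:model}. Alice builds $R_1$
and Bob builds $R_2$ as just described, with one change: the $j$th block acts as
$\Theta(\tilde B_j)$ in the frame $[\,\tilde Q_{j-1}\ \ \tilde Q_jU_j\,]$. Each player
knows the rotations needed for this. Set
\[
Q_j=\tilde Q_j\Gamma_j,\qquad B_j=\Gamma_{j-1}^\top\tilde B_j\Gamma_{j-1}.
\]
Then the $j$th block acts as $\Theta(B_j)$ in the frame $[\,Q_{j-1}\ \ Q_j\,]$, and the
spaces $E_j$ are unchanged. For every fixed input $U_1,\dots,U_L$, the new data again
have the law in Lemma~\ref{lem:model}. So $(V,W,Q_0,\dots,Q_L)$ has exactly the law
defined at the start of this subsection.

With fresh randomness, each player draws Gaussian vectors conditioned on
spanning their subspace. Together these are $d-1$ independent standard Gaussian
vectors. The players run $\A$ on them, and Bob outputs the unit vectors $u$ and $v$
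in the directions of $\tilde Q_0^\top\hat w$ and $\tilde Q_L^\top\hat w$. Put
$w_j=Q_j^\top\hat w$. Since $\tilde Q_L^\top\hat w=\Gamma_Lw_L$, the quantity
$v^\top\Gamma_Lu$ is the cosine of the angle between $w_0$ and $w_L$.

Suppose that $\A$ achieves error at most $10^{-4}/L^2$. Outside the failure events of
Lemma~\ref{lem:conc}(a), the projections of $\hat w$ onto $V$ and $W$ have norm at most
$1/(20L)$. Each reflection then moves $\hat w$ by at most $1/(10L)$, so
$\|R_1\cdots R_j\hat w-\hat w\|\le0.1$ for $j\le L$. Define
\[
Z_j=R_j\cdots R_1Q_0,\qquad z_j=Z_j^\top\hat w=Q_0^\top R_1\cdots R_j\hat w,\qquad
\zeta=\sqrt{n/\dim W^\perp}.
\]
Given the Gaussian vectors and $\hat w$, the frame $Q_0$ is uniform in $W^\perp$. By
Lemma~\ref{lem:conc}(b), except with probability $2(L+1)e^{-\Omega(n)}$,
\begin{equation}\label{eq:jl}
0.8\,\zeta\le\|z_0\|\le1.1\,\zeta,\qquad \|z_j-z_0\|\le0.11\,\zeta\quad(j\le L).
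\end{equation}

It remains to compare $z_j$ with $w_j$. The reflection $R_j$ preserves the span of
$Q_0,\dots,Q_j$, so by induction the range of $Z_j$ lies in this span. By
\eqref{eq:block},
\[
Q_j^\top Z_j=(R_jQ_j)^\top Z_{j-1}=S_j\,Q_{j-1}^\top Z_{j-1}=S_j\cdots S_1 .
\]
Suppose $\|B_i\|\le\alpha=1/(100L)$ for all $i$. Then $\|S_j\cdots S_1-I\|\le L\alpha^2$.
As $Z_j$ and $Q_j$ are frames, this gives $\|Z_j-Q_j\|^2\le2L\alpha^2$. Therefore
\[
\|z_j-w_j\|\le\alpha\sqrt{2L}\,\Big(\sum_{i=0}^L\|w_i\|^2\Big)^{1/2}\le\frac1{50}\max_i\|w_i\|.
\]
With \eqref{eq:jl} we get $\max_i\|w_i\|\le1.25\,\zeta$. Since $w_0=z_0$, it follows that
$\|w_L-w_0\|\le0.14\,\zeta\le\|w_0\|/2$, and hence $v^\top\Gamma_Lu\ge1/2$.

The assumption $s+d\le cd^2/p^8$ implies the hypothesis of Theorem~\ref{thm:chain}.
Adding its bound to the probabilities of the failure events above, $\A$ succeeds
with probability at most $O(L)e^{-\Omega(n)}\le e^{-cd/p^2}$.
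\end{proof}

\subsection{Chains of rotations (Theorem~\ref{thm:chain})}\label{app:chain}

The group $\GG=\SO(n)\times\SO(n)$ acts transitively on
$\XX=\Sp^{n-1}\times\Sp^{n-1}$. Densities on $\XX$, and expectations over its points,
refer to the uniform probability measure. Fix integers $\ell\ge1$ and $1\le k\le n/4$,
to be chosen at the end, and let $P$ be as in Lemma~\ref{lem:count}. We add noise
to a point $z=(z^-,z^+)\in\XX$ by drawing $y$ with density
\[
\varphi(z,y)=\beta_\ell\,(1+\langle z^-,y^-\rangle)^\ell\,(1+\langle z^+,y^+\rangle)^\ell ,
\]
where $\beta_\ell$ is the normalizing constant. This kernel is symmetric. Jensen's
inequality gives $\beta_\ell\le1$, so $0\le\varphi\le4^\ell$. The variables
$(1+\langle z^\pm,y^\pm\rangle)/2$ have the law
$\mathrm{Beta}(\ell+\frac{n-1}2,\frac{n-1}2)$, and so
\begin{equation}\label{eq:mean}
\E[y\mid z]=\frac{\ell}{\ell+n-1}\,z .
\end{equation}

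The main ingredient is the following lemma, proved in Appendix~\ref{app:ra}.

\begin{lemma}\label{lem:ra}
Let the two components of $O\in\GG$ be drawn independently from designs of degree
$k\ell$. Suppose $0\preceq\sigma_O\preceq\omega$ for every value of $O$. Then
\[
\E_x\Adv_y\big(\E_O[\varphi(Ox,y)\,\sigma_O]\big)
\le P^8\,(\E_O\tr\sigma_O)^{1-1/k}\,(\tr\omega)^{1/k}.
\]
\end{lemma}

\paragraph{Simplifying the protocol.} A uniformly random translate of a design is
uniform on $\SO(n)$. By conditioning on the translates and on the shared random
string, it suffices to prove the bound when the string is fixed and the $U_i$ are
drawn independently from arbitrary designs of degree $k\ell$. The inputs then range
over finite sets. By purification, we may assume that the shared state is pure,
and that each step before Bob's final measurement is an isometry determined by
the acting player's input.

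Let $r=2p-1$ be the number of messages. Group the rotations by their distance from
the middle:
\[
O_0=U_{2p},\qquad O_j=(U_{2p-j}^\top,\,U_{2p+j})\in\GG\quad(1\le j\le r).
\]
Bob holds $O_0$, and the sender of message $j$ holds $O_j$. Let $\nu_j$ be the law of
$O_j$. To run the protocol with $O_j$ \emph{in superposition} means to give its owner a
register in the state $\sum_O\sqrt{\nu_j(O)}\,|O\rangle$, which controls the owner's
isometries.

\paragraph{The pointers.} Using randomness independent of the protocol, draw a uniform
$\xi\in\Sp^{n-1}$. Obtain $x_0$ by adding noise to $(\xi,O_0\xi)$, and for $j\ge1$ obtain
$x_j$ by adding noise to $O_jx_{j-1}$. Let
\[
h_j=(O_0,\dots,O_{j-1},x_0,\dots,x_{j-1}),
\]
with $h_0$ empty. Given $h_j$, the inputs $O_j,\dots,O_r$ keep their original law.
Given $h_j$ and all inputs, $x_j$ has density
\[
q_0(y)=\E_\xi\,\varphi\big((\xi,O_0\xi),y\big),\qquad q_j(y)=\varphi(O_jx_{j-1},y)\quad(j\ge1).
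\]
In both cases $0\le q_j\le4^\ell$, and $\E_{O_j}q_j(y)=1$ for every $y$ by the design property.

Let $\rho_j(O_0,\dots,O_j)$ be the state of all registers held by the receiver of
message $j$ just after it arrives, in the run where $O_0,\dots,O_j$ are fixed and
$O_{j+1},\dots,O_r$ are in superposition. For $j=0$ it is Alice's initial state. Define
\[
a_j(h_j)=\Adv_y\big(\E_{O_j}[\,q_j(y)\,\rho_j(O_0,\dots,O_j)\,]\big).
\]
Alice's initial state does not depend on $O_0$, so $a_0=1$.

\begin{claim}\label{cla:step}
Let $K=2P^8\,4^{(\ell+ps)/k}$. For $0\le j<r$, we have $\E[a_{j+1}\mid h_j]\le K\,a_j(h_j)$.
\end{claim}
\begin{proof}
Fix $h_j$ and write $a=a_j(h_j)\ge1$. Let $S$ be the sender of message $j+1$, who holds
$O_{j+1}$, and let $R$ be its receiver, who holds $O_j$. Run the protocol with
$O_j,\dots,O_r$ in superposition, and let $\bar\psi$ be the joint pure state just after
message $j+1$. For $x\in\XX$ put
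\[
\psi_x=\sqrt{q_j(x)}\;\bar\psi,
\]
where $\sqrt{q_j(x)}$ acts diagonally on the register of $O_j$. This is a unit vector.
Let $\bar\varrho$ and $\varrho_x$ be the states of $S$ in $\bar\psi$ and $\psi_x$. Let
$\bar\sigma_O$ and $\sigma_{x,O}$ be the states of $R$ in $\bar\psi$ and $\psi_x$,
conditioned on the register of $O_{j+1}$ containing $O$.

\emph{Step 1: dominating the sender's state.} The state $\varrho_x$ is obtained from
$\E_{O_j}[q_j(x)\rho_j]$ by applying the sender's isometry and discarding the message.
This channel does not depend on $x$. Hence all $\varrho_x$ are dominated by one operator
of trace at most $a$. Also $\varrho_x\preceq4^\ell\bar\varrho$. By Lemma~\ref{lem:both}
there is $\tau$ with
\[
\varrho_x\preceq\tau\ \text{ for all }x,\qquad \tr\tau\le2a,\qquad
\tau\preceq2\cdot4^\ell\bar\varrho .
\]

\emph{Step 2: removing the dependence on $x$.} Let $\chi\in S\otimes R'$ be a vector with
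reduced operator $\tau$. By Lemma~\ref{lem:filter},
\[
\chi=(I\otimes J)\bar\psi,\quad \|J\|^2\le2\cdot4^\ell,\qquad\text{and}\qquad
\psi_x=(I\otimes J_x)\chi,\quad\|J_x\|\le1 .
\]
Put $\sigma_O=J\bar\sigma_OJ^*$. The register of $O_{j+1}$ belongs to $S$, and it has the
law $\nu_{j+1}$ in both $\bar\psi$ and $\psi_x$. Therefore
\[
\sigma_{x,O}=J_x\sigma_OJ_x^*,\qquad \E_O\tr\sigma_O=\|\chi\|^2\le2a .
\]
The player $S$ has sent at most $ps$ qubits. By Lemma~\ref{lem:crude} applied to
$\bar\sigma_O$, all $\sigma_O$ are dominated by one operator of trace at most
$2\cdot4^{\ell+ps}$. Since $J_x$ is a contraction, Lemma~\ref{lem:ra} gives
\begin{equation}\label{eq:step}
\E_x\Adv_y\big(\E_O[\varphi(Ox,y)\sigma_{x,O}]\big)
\le P^8(2a)^{1-1/k}\big(2\cdot4^{\ell+ps}\big)^{1/k}\le Ka .
\end{equation}

\emph{Step 3: measuring $O_j$.} The diagonal block of $\sigma_{x,O}$ at a value $O_j$ of the
receiver's input register is $\nu_j(O_j)\,q_j(x)\,\rho_{j+1}(O_0,\dots,O_j,O)$. Taking
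diagonal blocks of a dominating operator, we get
\[
\sum_{O_j}\nu_j(O_j)\,q_j(x)\,a_{j+1}(h_j,O_j,x)
\le\Adv_y\big(\E_O[\varphi(Ox,y)\sigma_{x,O}]\big).
\]
The mean of the left side over uniform $x$ is $\E[a_{j+1}\mid h_j]$. Now apply \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Let $t_0=\sqrt{\delta(1+\delta)/2}$. Then
$(1-t_0^2)^2/(1-\delta)=1-\frac34\delta^2-\frac14\delta^3$. So we can fix
$\eta\in(0,1)$, depending only on $\delta$, such that $t=t_0-2\eta$ is positive and
\begin{equation}\label{eq:t}
\frac{(1-t^2)^2}{1-\delta}\le1-\frac{\delta^2}{2}.
\end{equation}
Set $\ell=\lceil16pn/\eta^2\rceil$. Let $\mathcal H$ be the event that
$\langle x_r^-,u\rangle\ge t$ and $\langle x_r^+,v\rangle\ge t$. We bound its
probability from both sides.

\emph{Upper bound.} Given $h_r$, all of Bob's inputs are fixed, and he obtains $(u,v)$ by
applying a fixed measurement to $\rho_r$. For each outcome, $\mathcal H$ confines $x_r$
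to a set of measure $\mu(t)^2$. Replacing $\E_{O_r}[q_r(y)\rho_r]$ by a dominating
operator shows that $\Pr[\mathcal H\mid h_r]\le\mu(t)^2a_r(h_r)$. By Claim~\ref{cla:step},
\[
\Pr[\mathcal H]\le K^r\mu(t)^2 .
\]

\emph{Lower bound.} Condition on the inputs and on an output with
$v^\top\Gamma_Lu\ge\delta$. Without noise the last pointer would be
$\bar x=(\Gamma_{2p-1}^\top\xi,\ \Gamma_L\Gamma_{2p-1}^\top\xi)$. Put $u'=\Gamma_{2p-1}u$ and
$v'=\Gamma_{2p-1}\Gamma_L^\top v$. Then
\[
\langle\bar x^-,u\rangle=\langle\xi,u'\rangle,\qquad
\langle\bar x^+,v\rangle=\langle\xi,v'\rangle,\qquad\langle u',v'\rangle\ge\delta .
\]
Write $u',v'=f\cos\vartheta\pm f'\sin\vartheta$, with $f,f'$ orthonormal and
$\cos\vartheta\ge\sqrt{(1+\delta)/2}$. With probability $\mu(\sqrt\delta)$ we have
$\langle\xi,f\rangle\ge\sqrt\delta$. Given this, $\langle\xi,f'\rangle^2$ has mean at most
$1/(n-1)$, so for large $n$ we have $|\langle\xi,f'\rangle|\le\eta$ with probability at
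least $1/2$. For such $\xi$, both $\langle\xi,u'\rangle$ and $\langle\xi,v'\rangle$ are at
least $t_0-\eta$. By \eqref{eq:mean}, given $\xi$,
\[
\E\|x_r-\bar x\|^2=4\Big(1-\Big(\frac{\ell}{\ell+n-1}\Big)^{2p}\Big)\le\frac{8pn}{\ell}\le\frac{\eta^2}2 .
\]
Thus $\|x_r-\bar x\|\le\eta$ with probability at least $1/2$, and then $\mathcal H$ occurs. Hence
\[
\Pr[\mathcal H]\ge\tfrac14\,\mu(\sqrt\delta)\,\Pr[v^\top\Gamma_Lu\ge\delta].
\]

Combining the two bounds with \eqref{eq:cap} and \eqref{eq:t},
\begin{equation}\label{eq:final}
\Pr[v^\top\Gamma_Lu\ge\delta]\le K^{r}\exp\big(-\delta^2n/4+O(\log n)\big).
\end{equation}

\emph{Choice of $k$.} Take $k=\lfloor\epsilon n/(p\log2p)\rfloor$ for a small $\epsilon>0$.
The hypothesis implies $n\ge p^3\log(2p)/c_\delta$. So if $c_\delta$ is small in terms of
$\epsilon$ and $\delta$, then $n$ is large and $1\le k\le n/4$. Moreover,
\begin{align*}
r\log K&\le2p\log2+16pk\log\frac{e^2(\ell+k)}k+\frac{2p(\ell+ps)\log4}k\\
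&\le Cn\Big(\epsilon\log\frac{C}{\epsilon\eta}+\frac{c_\delta}{\epsilon\eta^2}\Big).
\end{align*}
Choose $\epsilon$ and then $c_\delta$ so that this is at most $\delta^2n/8$. The theorem
follows from \eqref{eq:final}, after decreasing $c_\delta$ if necessary.
\end{proof}

\subsection{Proof of the random access bound (Lemma~\ref{lem:ra})}\label{app:ra}

\paragraph{Reduction to a moment bound.} By \eqref{eq:dual}, it suffices to bound the
value of an arbitrary choice, for each $x$, of a finite list $(M_{x,i},y_{x,i})$. By
uniform continuity we may take this choice to be piecewise constant in $x$. Define
\[
F_x(z)=\sum_i\varphi(z,y_{x,i})\,M_{x,i},\qquad N(O)=\E_xF_x(Ox).
\]
These operators are psd, and
\begin{equation}\label{eq:povm}
\E_zF_x(z)=I\quad\text{for every }x .
\end{equation}
The value to be bounded is $\E_O\tr(\sigma_ON(O))$. Diagonalizing $N(O)$ and applying
H\"older's inequality,
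\[
\E\tr(\sigma_ON)\le(\E\tr\sigma_O)^{1-1/k}\big(\E\tr(\sigma_ON^k)\big)^{1/k}
\le(\E\tr\sigma_O)^{1-1/k}\big(\tr(\omega\,\E N^k)\big)^{1/k}.
\]
So it is enough to prove
\begin{equation}\label{eq:moment}
\E_O\,N(O)^k\preceq P^{8k}I .
\end{equation}
The entries of $N(O)^k$ are polynomials of degree at most $k\ell$ in each component of
$O$. We may therefore take $O$ to be uniform on $\GG$ from now on.

Let $(\pi_\lambda,\mathcal V_\lambda)_{\lambda\in\Lambda}$ be the inequivalent irreducible
unitary representations of $\GG$ whose two tensor factors both occur in
$\mathcal W_\ell^{\otimes k}$. Let $\mathcal P$ be the space of functions from $\GG$ to the
register on which $N$ acts, whose coordinates are linear combinations of matrix
coefficients of the $\pi_\lambda$.

\begin{claim}\label{cla:rep}
Every $\psi\in\mathcal P$ satisfies
$\E_O\langle\psi(O),N(O)\psi(O)\rangle\le P^8\,\E_O\|\psi(O)\|^2$.
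\end{claim}

The claim implies \eqref{eq:moment}. Indeed, the entries of $N$ are combinations of matrix
coefficients of the representation $\mathcal W_\ell\otimes\mathcal W_\ell$ of $\GG$, which
contains the trivial representation. So for a constant unit vector $e$, the functions
$N^ie$ with $0\le i\le k$ lie in $\mathcal P$. Let $\Pi$ be the orthogonal projection of
$L^2$ onto $\mathcal P$, and view $N$ as a multiplication operator. Then
\[
\E_O\langle e,N(O)^ke\rangle=\langle e,(\Pi N\Pi)^ke\rangle_{L^2}\le P^{8k}.
\]

\begin{proof}[Proof of Claim~\ref{cla:rep}]
Let $D_\lambda=\dim\mathcal V_\lambda$. By Schur orthogonality, there are linear maps
$\Psi_\lambda$ from $\mathrm{End}(\mathcal V_\lambda)$ to the register with
\[
\psi(O)=\sum_\lambda\sqrt{D_\lambda}\;\Psi_\lambda(\pi_\lambda(O)),\qquad
\E\|\psi(O)\|^2=\sum_\lambda\|\Psi_\lambda\|_{\mathrm{HS}}^2 ,
\]
where $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert--Schmidt norm.

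Fix $x^\circ\in\XX$, and let $H\cong\SO(n-1)\times\SO(n-1)$ be its stabilizer. Draw
$g,g'\in\GG$ and $h\in H$ independently and uniformly, and set
\[
O=g'hg^{-1},\qquad x=gx^\circ .
\]
Then $O$ and $x$ are independent and uniform, and $Ox=g'x^\circ$. The left side of the
claim equals $\E\|F^{1/2}\psi(O)\|^2$, where $F=F_{gx^\circ}(g'x^\circ)$ does not depend on $h$.

Decompose each $\mathcal V_\lambda$ into orthogonal subspaces $Y$ that are irreducible
under $H$. By Lemma~\ref{lem:count}, there are at most $P^4$ pairs $(\lambda,Y)$. Write
\[
\psi(O)=\sum_{\lambda,Y}\psi_{\lambda,Y},\qquad
\psi_{\lambda,Y}=\sqrt{D_\lambda}\;\Psi_\lambda\big(\pi_\lambda(g')\,\pi_\lambda(h)\,\Proj_Y\,\pi_\lambda(g)^*\big).
\]
Fix one pair. Let $(e_i)$ be an orthonormal basis of $Y$, and put
$f_i=\pi_\lambda(g)e_i$ and $f'_i=\pi_\lambda(g')e_i$. We average over $h$, $g'$ and $g$, in this order.

Schur orthogonality on $H$ gives
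\[
\E_h\|F^{1/2}\psi_{\lambda,Y}\|^2
=\frac{D_\lambda}{\dim Y}\sum_{i,j}\|F^{1/2}\Psi_\lambda(f'_jf_i^*)\|^2
\le\frac{D_\lambda}{\dim Y}\sum_i\sum_{b}\|F^{1/2}\Psi_\lambda(bf_i^*)\|^2,
\]
where $b$ runs over a fixed orthonormal basis of $\mathcal V_\lambda$. For the inequality,
extend $(f'_j)$ to a basis. The inner sum then becomes a squared Hilbert--Schmidt norm,
which is the same in every orthonormal basis.

The right side depends on $g'$ only through $F$, and $\E_{g'}F=I$ by \eqref{eq:povm}.
Finally, $\E_g[f_if_i^*]=I/D_\lambda$ by irreducibility, so
$\E_g\sum_b\|\Psi_\lambda(bf_i^*)\|^2=\|\Psi_\lambda\|_{\mathrm{HS}}^2/D_\lambda$ for each of the
$\dim Y$ values of $i$. All dimensions cancel, leaving
\[
\E\|F^{1/2}\psi_{\lambda,Y}\|^2\le\|\Psi_\lambda\|^2_{\mathrm{HS}} .
\]
By the Cauchy--Schwarz inequality over the pairs $(\lambda,Y)$,
\[
\E\|F^{1/2}\psi(O)\|^2\le P^4\sum_{\lambda,Y}\|\Psi_\lambda\|_{\mathrm{HS}}^2
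\le P^8\,\E\|\psi(O)\|^2. \qedhere
\]
\end{proof}

\end{document}
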